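# Comparison-based interactive collaborative filtering with partially ordered tastes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In comparison-based interactive collaborative filtering, $n$ players learn their preferences over $m$ objects by probing pairs of objects and sharing the results. Take $m=n$, and consider a player whose taste is within distance $D$ of the tastes of $\alpha n$ players. Carmel and Patt-Shamir showed that if tastes are total orders, then $O(\frac{D^2}{\alpha}\log^2 n\log\frac{\log n}{\alpha})$ probes per player suffice to reconstruct this taste with $O(D)$ errors. They left the case of partial orders open. We show that for any fixed $\varepsilon>0$, a partial order of width $w$ can be reconstructed with at most $(1+\varepsilon)D$ errors using $O(\frac{w}{\alpha}\log^2 n)$ probes per player. The algorithm is not given $D$, and the other players may have arbitrary tastes. We prove a matching lower bound for this setting whenever $\alpha\le 1/2$ and $w/\alpha\le n^{1-\Omega(1)}$.

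**Keywords:** Collaborative filtering, Recommender systems, Partial orders, Query complexity

## 1. Introduction

A recommendation system can learn about a user by showing two objects and asking which is better. Such a question is called a *probe*. Probes take effort, and nobody will answer enough of them to rank a large catalog. Users with similar opinions can divide the work, but only if the system discovers who they are.

Carmel and Patt-Shamir [6] formalized this task. There are $n$ players and $m$ objects, and probe results are posted on a public billboard. A player's *taste* lists its answers for all pairs of objects. A taste is *$(\alpha,D)$-popular* if at least $\alpha n$ players disagree with it on at most $D$ pairs each. The main result of [6, Theorem 4.5] concerns total orders. For $m=n$ and a given $D\ge1$, it reconstructs $(\alpha,D)$-popular tastes with $O(D)$ errors using
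$$O\Big(\frac{D^2}{\alpha}\log^2 n\,\log\frac{\log n}{\alpha}\Big)$$
probes per player.

This result has two limitations. Once $D$ reaches $\sqrt n$, it is cheaper for each player to sort alone. Also, users often find two objects incomparable. The special case of disjoint, totally ordered categories is treated in [6], and general partial orders are posed there as an open problem.

**Our contribution.** We remove both limitations. The *width* of a transitive taste is the largest number of pairwise incomparable objects. Total orders have width 1, and tastes with $k$ categories have width $k$.

Our main result is Algorithm $\mathcal{DPW}$ (Theorem 5.2). For fixed $\varepsilon>0$, given $\alpha$ and $w$, it uses
$$O\Big(\frac{w}{\alpha}\Big\lceil\frac mn\Big\rceil\log^2(m+n)\Big)$$
probes per player. With high probability, every player whose taste is transitive, of width at most $w$, and $(\alpha,D)$-popular makes at most $(1+\varepsilon)D$ errors. One execution serves all values of $D$, and nothing is assumed about the structure of the other tastes. Already for total orders, this eliminates the factor $D^2\log\frac{\log n}{\alpha}$ and reduces the error from $O(D)$ to $(1+\varepsilon)D$.

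For $m=n$, $\alpha\le1/2$ and $w/\alpha\le n^{1-\Omega(1)}$, every algorithm with such a guarantee needs $\Omega(\frac w\alpha\log^2n)$ probes, even if $O(D)$ errors are allowed (Theorem 2.3). That bound uses the facts that $D$ is unknown and that other tastes are arbitrary. If $D=0$ is known and all tastes are transitive of width at most $w$, then $\Omega(\frac w\alpha\log n)$ probes are still needed.

Our results concern the number of probes. Unlike the algorithms of [6], ours uses exhaustive search between probes and does not run in polynomial time.

**Related work.** Interactive recommendation goes back to Drineas et al. [9]. For binary grades, Awerbuch et al. [4] handled identical tastes and Alon et al. [3] handled similar tastes. Nisgav and Patt-Shamir [14] obtained $O(D)$ errors with $O(\frac1\alpha\log^3n)$ probes for $m=n$. Treating each pair as an object and using [5] gives $O(\lceil m^2/n\rceil\frac1\alpha\log^3(m+n))$ probes for arbitrary comparison tastes [6, Theorem 2.1]. This is the only earlier collaborative bound we know that covers all partial orders. It is superlinear when $m=n$.

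For a single user, Faigle and Turán [10] sort a partial order of width $w$ with $O(wm\log m)$ comparisons, and Daskalakis et al. [7] achieve the optimal $O(m(w+\log m))$. Both need consistent answers, which a pool of different players does not supply. Ailon [1] and Ailon, Begleiter and Ezra [2] tolerate inconsistent answers from one source when the goal is a total order. Tao [15] gives width-dependent bounds for learning a monotone labeling from noisy labels, when the order itself is known.

**Our techniques.** We repeatedly halve the error of a current guess. This scheme, and sampling a pair at a rate inversely proportional to its distance in the current ranking, come from [2]. Letting players choose among a few popular candidates comes from [3,4,6]. We also use the knockout tournament of Feige et al. [11], and the find-a-violated-test-and-update argument of weak regularity and multicalibration [12,13].

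The new difficulty is to locate the errors. If a guess has $E$ errors, transitivity confines them to $O(wE)$ pairs. Fitting an order by uniform sampling from that set would cost a second factor of $w$. Instead we shrink the set gradually, using small families of sets that contain all possible error patterns, in the spirit of brackets in empirical process theory. All searches are shared among the players without first dividing them into communities.

**Organization.** Section 2 gives the model, the structural lemmas and the lower bounds. Section 3 presents the shared search procedure. Section 4 uses it to improve a guess, and Section 5 proves the main theorem. Section 6 lists open problems.

## 2. Preliminaries

### 2.1. Problem definition

**Instances.** There is a set $P$ of $n$ players and a set $O$ of $m\ge2$ objects. A *taste* gives each unordered pair of objects one of four values: either object is preferred, they are tied, or they are incomparable. Player $j$ has a fixed, unknown taste $v_j$.

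**Distances and popularity.** Let $\Delta(u,v)$ be the set of pairs on which $u$ and $v$ differ, and let $\operatorname{dist}(u,v)=|\Delta(u,v)|$. Let $\deg_x(u,v)$ count the pairs in $\Delta(u,v)$ that contain $x$. For an integer $D\ge0$, a taste $\tau$ is $(\alpha,D)$-popular if $\operatorname{dist}(v_j,\tau)\le D$ for at least $\alpha n$ players $j$. Let $D_j$ be the least $D$ for which $v_j$ is $(\alpha,D)$-popular. Rounding $\alpha$ up, we assume that $a=\alpha n$ is a positive integer.

**Algorithms.** A probe of a pair $e$ by player $j$ reveals $v_j(e)$ to everyone. The *probe complexity* is the largest number of probes made by one player. We fix $\varepsilon\in(0,1]$ and $c>0$, and hidden constants may depend on them. Put
$$\Lambda=C_0\ln(m+n),\qquad Q=\frac w\alpha\Big\lceil\frac mn\Big\rceil\Lambda .$$
Both $wm\Lambda/a$ and $w\Lambda/\alpha$ are at most $Q$. Our analysis excludes polynomially many events, each of probability $O(e^{-\Lambda})$. For a large enough constant $C_0$, their total probability is at most $(m+n)^{-c}$. This is the meaning of *with high probability* (w.h.p.).

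### 2.2. User model

Write $x\preceq_v y$ if $x=y$ or if $v$ likes $y$ at least as much as $x$. A taste $v$ is *transitive* if $\preceq_v$ is. Let $\mathcal H$ be the set of transitive tastes of width at most $w$. By Dilworth's theorem [8], applied to the classes of tied objects, every taste in $\mathcal H$ admits a partition of $O$ into at most $w$ chains $y_1\preceq\dots\preceq y_\ell$.

We first measure how hard it is to change one pair. For $\sigma\in\mathcal H$, with $\preceq$ standing for $\preceq_\sigma$, define
$$W(x,y)=\begin{cases}\{z: x\preceq z\preceq y\}&\text{if }x\preceq y,\\ \{z: z\preceq x,\ z\not\preceq y\}\cup\{z: y\preceq z,\ x\not\preceq z\}&\text{otherwise.}\end{cases}$$
This set contains $x$ and $y$. Let $\rho_\sigma(\{x,y\})=\min(|W(x,y)|,|W(y,x)|)$. Let $B_\sigma(x,r)$ be the set of pairs $e\ni x$ with $\rho_\sigma(e)\le r$.

**Lemma 2.1.** *Let $\sigma,\tau\in\mathcal H$.*

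*(a) For all $x$ and $r\ge0$, we have $|B_\sigma(x,r)|\le4wr$.*

*(b) If $\{x,y\}\in\Delta(\sigma,\tau)$, then $\rho_\sigma(\{x,y\})\le\deg_x(\sigma,\tau)+\deg_y(\sigma,\tau)$.*

**Proof.** (a) In a chain $y_1\preceq\dots\preceq y_\ell$, there is an $f$ such that $x\preceq y_i$ exactly when $i\ge f$. The set $W(x,y_i)$ contains $y_f,\dots,y_i$ if $i\ge f$, and contains $y_i,\dots,y_{f-1}$ otherwise. So $|W(x,y_i)|\le r$ for at most $2r$ indices. The same holds for $W(y_i,x)$ by symmetry. Sum over the chains.

(b) Name the objects so that $\sigma$ and $\tau$ disagree on whether $x\preceq y$. For each $z\in W(x,y)\setminus\{x,y\}$, the values of $\sigma$ on $\{x,z\}$ and $\{y,z\}$ decide this question by transitivity. So one of these two pairs is in $\Delta(\sigma,\tau)$. The pair $\{x,y\}$ adds 2 more to the sum of the degrees. □

The next lemma supplies the sets used to narrow down the errors.

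**Lemma 2.2.** *We have $\ln|\mathcal H|=O(wm\log m)$. Moreover, for $\sigma\in\mathcal H$ and integers $E,s\ge1$, there is a family $\mathcal C(\sigma,E,s)$ of sets of pairs such that:*

*(a) each set has size at most $5E+15swm$;*

*(b) $\ln|\mathcal C(\sigma,E,s)|=O((m+E/s^2)\log m)$;*

*(c) for each $\tau\in\mathcal H$ with $\operatorname{dist}(\sigma,\tau)\le E$, some set contains $\Delta(\sigma,\tau)$.*

**Proof.** A *layout* is a partition of $O$ into at most $w$ nonempty sequences. There are at most $m!\,2^m$ layouts. A taste *fits* a layout if each sequence is a chain in the given order. A taste in $\mathcal H$ is determined by a layout that it fits, together with the index $f$ above for each object and chain. This gives the first claim.

For each layout, fix a taste $\tau_0\in\mathcal H$ that fits it and is within distance $E$ of $\sigma$, if one exists. Given $\tau$ as in (c), take a layout that it fits and the corresponding $\tau_0$. Then $\preceq_\tau$ and $\preceq_{\tau_0}$ differ on at most $4E$ ordered pairs.

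Cut each chain into consecutive blocks of $s$ objects, the last possibly shorter. For an ordered pair of chains, possibly equal, *box* $(i,i')$ is the product of block $i$ of the first and block $i'$ of the second. A *diagonal* consists of the boxes with a given value of $i+i'$, listed by increasing $i$. Every box other than the first and last of its diagonal has $s^2$ entries. For chains of lengths $\ell,\ell'$, there are at most $\ell/s+\ell'/s+1$ diagonals, and a box has at most $\min(s^2,s\ell)$ entries. Thus one box from each diagonal gives at most $s(2\ell+\ell')$ entries. Over all pairs of chains, this is at most $3swm$.

Call a box *full* if $x\preceq y$ for all its entries $(x,y)$, and *empty* if this holds for none. By transitivity, all boxes that precede a nonempty box on its diagonal are full. On a given diagonal, let $u$ and $u_0$ be the numbers of full boxes under $\tau$ and $\tau_0$. The two relations can differ only at positions
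$$\min(u,u_0)+1,\ \dots,\ \max(u,u_0)+1. \tag{1}$$
At every position strictly inside this range, the box is full under one relation and empty under the other. Over all diagonals, such boxes have at most $4E$ entries.

Call a diagonal *exceptional* if $|u-u_0|\ge3$. An exceptional diagonal contains such a box with $s^2$ entries, so at most $4E/s^2$ diagonals are exceptional.

The set assigned to $\tau$ consists of $\Delta(\sigma,\tau_0)$ and the pairs in the following boxes, where they exist: positions (1) on exceptional diagonals, and positions $u_0-1,\dots,u_0+3$ on the others. It contains $\Delta(\sigma,\tau)$ and has size at most $E+4E+5\cdot3swm$. It is determined by the layout and the list of exceptional diagonals with their values of $u$. There are at most $m^2$ diagonals and $u\le m$, so (b) follows. □

The following lower bounds hold in this model.

**Theorem 2.3.** *Fix $A\ge1$ and $c>0$, and put $K=\lceil2A\rceil$. Let $n$ be sufficiently large, $\alpha\le1/2$ and $m\ge3Kw$. Suppose that on every instance, an algorithm gives each player $j$ with $v_j\in\mathcal H$ at most $AD_j$ errors with probability at least $1-n^{-c}$. Then its probe complexity is*
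$$\Omega\Big(\min\Big\{m,\ \frac{wm\log(m/w)\log n}{\alpha n}\Big\}\Big).$$
*If the guarantee is required only when all tastes are in $\mathcal H$ and $D_j=0$, the bound holds without the factor $\log(m/w)$.*

**Proof.** We construct below a taste $\sigma\in\mathcal H$ and $M$ *gadgets* $(x,F,\tau,u)$ with these properties:

- The sets of pairs $F$ are pairwise disjoint, and the taste $u$ differs from $\sigma$ only on $F$.
- The taste $\tau\in\mathcal H$ differs from $\sigma$ only on pairs containing $x$, and $\operatorname{dist}(\tau,\sigma)>A\operatorname{dist}(\tau,u)$.
- At least $m/6$ objects occur as $x$, all equally often.

Suppose the probe complexity is $q\le m/96$. If all players have taste $\sigma$, player 1 outputs $\sigma$ with probability at least $1/2$. Fix coins for which this happens, and put $k=4nq/M\le n/4$. Player 1 touches at most $2q$ objects, and there are at most $nq$ probes in total. So for at least half of the gadgets, player 1 never touches $x$ and at most $k$ players probe in $F$.

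Now choose a random gadget. Give taste $\tau$ to player 1, taste $u$ to $a-1$ other players chosen at random, and taste $\sigma$ to the rest. Then $D_1\le\operatorname{dist}(\tau,u)$, so the output $\sigma$ is a failure. For a gadget as above, the chosen players avoid everyone who probed in $F$ with probability at least $(1-4\alpha/3)^k\ge e^{-3\alpha k}$. In that case the execution is unchanged. Hence $n^{-c}\ge\frac14e^{-3\alpha k}$, which gives $q=\Omega(M\log n/(\alpha n))$.

*Gadgets for $w\ge K+2$.* Let $\ell=\lfloor m/(3(w-1))\rfloor$. Take $w-1$ chains $x_{i,1}\prec\dots\prec x_{i,3\ell}$. For $i\ne i'$, put $x_{i,p}\prec x_{i',p'}$ exactly when $p'>p+\ell$. Any remaining objects form a chain above all of these. This defines a transitive taste $\sigma$ of width at most $w-1$. For each $i$, fix $\lfloor(w-2)/K\rfloor$ disjoint groups of $K$ other chains.

A gadget is specified by $x=x_{i,p}$ with $p\le\ell$, one of these groups, and $t\in\{K,K^2,\dots\}$ with $t\le\ell$. To obtain $\tau$, make $x$ incomparable with the first $t$ objects above it in its own chain and in each chain of the group. Since $t\le\ell$, any object strictly between $x$ and one of these objects is itself one of them. So $\tau$ is transitive. Its width is at most $w$, because $x$ can form a chain by itself.

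Let $F$ consist of the pairs $\{x,x_{i',p+\ell+d}\}$ with $i'$ in the group and $t/K<d\le t$. Let $u$ equal $\tau$ on $F$ and $\sigma$ elsewhere. Then $\operatorname{dist}(\tau,\sigma)=(K+1)t$ and $\operatorname{dist}(\tau,u)=2t$.

*Gadgets for $w<K+2$.* Let $\sigma$ be $x_1\prec\dots\prec x_m$. For $i\le m/2$ and $t\in\{K,K^2,\dots\}$ with $t\le m/2$, let $\tau$ move $x=x_i$ just above $x_{i+t}$. Let $F=\{\{x_i,x_{i+d}\}:t/K<d\le t\}$, and define $u$ as before. The two distances are $t$ and $t/K$.

In both cases $M=\Omega(wm\log(m/w))$. For the second statement, take $u=\tau$ and let $F$ be a single pair. In the first construction, make $x_{i,p}$ incomparable with one object $x_{i',p+\ell+1}$, where $i'\neq i$. In the second, swap $x_i$ and $x_{i+1}$. These tastes lie in $\mathcal H$, and $M=\Omega(wm)$. □

The error factor cannot be a constant below 1 with $o(m)$ probes. To see this, let all players share one total order, except that player 1 swaps each of $\lfloor m/2\rfloor$ disjoint adjacent pairs independently with probability $1/2$. For $\alpha\le1/2$, with probability $1-o(1)$ we have $D_1\le(1+o(1))m/4$, while player 1 errs on at least $(1-o(1))m/4$ unprobed pairs.

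### 2.3. Sampling

A player *samples* a pair *at rate $p$* by giving it an independent Poisson number of *tickets* with mean $p$, and probing it if it receives any. This has *cost* $p$. An ordinary probe has cost 1. Results are counted once per ticket. All our cost bounds are per player and hold in every execution.

We use the standard bounds for a Poisson variable $Z$ of mean $\mu$:
$$\Pr[Z\le\mu-t]\le e^{-t^2/(2\mu)},\qquad \Pr[Z\ge\mu+t]\le e^{-t^2/(2(\mu+t))}. \tag{2}$$
Call $X$ a *$\lambda$-estimate of $\mu$* if $\mathbb EX=\mu$ and $X$ is a linear combination of independent Poisson variables with coefficients in $[0,1/\lambda]$.

**Lemma 2.4.** *Fix positive numbers $\theta,\omega_1,\dots,\omega_N$. Suppose that, given the past, $X_i$ is a $\lambda_i$-estimate of $\mu_i$, where $\mu_i$ is determined by the past and $\lambda_i\ge8(1/\omega_i+\theta)$. Then with probability at least $1-e^{-\Lambda}$,*
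$$\sum_i\max(0,\mu_i-2X_i)\le\sum_i\omega_i+\Lambda/\theta .$$

**Proof.** Condition on the past and drop the index. From $e^{-t}\le1-t+t^2/2$ we get $\mathbb Ee^{-\lambda X/2}\le e^{-3\lambda\mu/8}$. So $\Pr[X\le\mu/2]\le e^{-\lambda\mu/8}$, and
$$\mathbb Ee^{\theta\max(0,\mu-2X)}\le1+(e^{\theta\mu}-1)e^{-\theta\mu-\mu/\omega}\le1+\theta\mu e^{-\mu/\omega}\le e^{\theta\omega}.$$
Multiply these bounds and apply Markov's inequality. □

## 3. Shared search: algorithm Audit

This section shows how the players can check an exponentially large list of claims. A single player would pay for the logarithm of the list's length. Together they divide this price by $a$, provided that each claim may remain false for a few players.

### 3.1. Description

The input consists of a scale $E$, an accuracy $\zeta\in(0,1]$, an integer $k\ge1$, and a finite nonempty index set $\mathcal B$. Each player $j$ has a set $T_j$ of at most $T$ pairs, and a public *state*.

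An *answer* is a pair of objects together with a value. For each $b\in\mathcal B$, the state determines a *claim* $(F,t)$. Here $0\le t\le E$, and $F$ is a set of answers involving at most $S$ pairs, all in $T_j$. The *excess* of the claim is
$$|\{e:(e,v_j(e))\in F\}|-t .$$
A sample at rate $p$ estimates the excess by counting the tickets whose answers lie in $F$, dividing by $p$, and subtracting $t$. An *update rule* gives a new state from the old state and an index $b$. A player is *active* until it has made $k$ updates. Put
$$\eta=\zeta E,\qquad p=\frac{10}{\zeta^2E}\Big(\frac{\ln|\mathcal B|}{\zeta a}+\ln(nk)+\Lambda\Big),\qquad p'=\frac{24\Lambda}{\zeta^2E}.$$

> **Algorithm 3.1** Audit.
>
> 1. Each player samples $T_j$ at rate $p$. This is its *main sample*. An active player *objects* to $b$ if its current main sample estimates the excess of its claim for $b$ as more than $3\eta$.
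> 2. While some $b$ has more than $2\zeta a$ objectors, and for at most $\lceil k/(\zeta\alpha)\rceil$ iterations, choose such a $b$ and do the following.
>    - Each objector samples the pairs of its claim afresh at rate $p'$.
>    - If the new estimate exceeds $3\eta/2$, the player updates its state with $b$. If it is still active, it also replaces its main sample by a fresh one.

We mostly use a special case, called **Cover**. Each player has a current guess $\sigma_j$, with unknown error set $\Delta_j=\Delta(\sigma_j,v_j)$. For each $b$ it has a set $C_j(b)$ of at most $S$ pairs. Its state is a set $U_j$, initially empty. The claim for $b$ has $t=0$, and $F$ consists of all answers that differ from $\sigma_j$ on pairs of $(T_j\cap C_j(b))\setminus U_j$. An update adds these pairs to $U_j$. We take $k=\lfloor1/\zeta\rfloor+1$ and return the sets $U_j$.

### 3.2. Analysis

In all our calls, $k$ and $1/\zeta$ are at most polynomial in $m$.

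**Lemma 3.1.** *The cost of Audit is*
$$O\Big(\frac k{\zeta^3}\Big[\frac TE\Big(\frac{\ln|\mathcal B|}{a}+\Lambda\Big)+\frac SE\cdot\frac\Lambda\alpha\Big]\Big). \tag{3}$$
*W.h.p., every update is caused by a claim of excess more than $\eta$, and at the end, for every $b$, at most $3\zeta a$ active players have excess at least $4\eta$ for $b$.*

**Proof.** The cost is at most $kTp+\lceil k/(\zeta\alpha)\rceil Sp'$, which gives (3).

We apply (2) at the threshold values of the excess, which suffices because Poisson variables are stochastically increasing in their means. Since $t,\eta\le E$, a check at rate $p'$ accepts an excess of at most $\eta$, or rejects one of at least $2\eta$, with probability at most $e^{-p'\eta^2/(24E)}=e^{-\Lambda}$. So w.h.p. no check errs in either way.

Call a main sample *misleading for $b$* if it causes an objection when the excess is at most $2\eta$, or causes none when the excess is at least $4\eta$. A player's state is fixed before its main sample is drawn, and stays fixed while that sample is in use. Given the past, a new main sample is therefore misleading for a fixed $b$ with probability at most $\delta=e^{-p\eta^2/(10E)}$.

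At most $nk$ main samples are drawn. The probability that more than $\zeta a$ of them are misleading for $b$ is at most
$$(nk\delta)^{\lfloor\zeta a\rfloor+1}\le e^{-\Lambda}/|\mathcal B|.$$
So w.h.p. every $b$ has at most $\zeta a$ misleading samples in the whole execution.

In each iteration, more than $\zeta a$ objectors then have excess above $2\eta$, and they all update. There are at most $nk$ updates, so the iteration limit is not reached. Hence at the end each $b$ has at most $2\zeta a$ objectors. An active player with excess at least $4\eta$ either objects or holds a misleading sample. □

**Corollary 3.2.** *Cover returns sets of size at most $2S/\zeta$, at cost (3) with $k\le2/\zeta$. W.h.p., for every $b$ and every set $\Gamma$ of $a$ players with $|\Delta_j|\le E$,*
$$\frac1a\sum_{j\in\Gamma}\big|(\Delta_j\cap T_j\cap C_j(b))\setminus U_j\big|\le7\zeta E .$$

**Proof.** Each update adds at most $S$ pairs. W.h.p. it adds more than $\zeta E$ new pairs of $\Delta_j$, so all members of $\Gamma$ stay active. The summand is the final excess. It is always at most $E$, and it is below $4\zeta E$ for all but $3\zeta a$ members. □

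## 4. Improving a guess: algorithm Refine

The input to Refine is a power of two $E\ge1$, a list $L\subseteq\mathcal H$ with $|L|\le2/\alpha$, and a guess $\sigma_j\in L$ for each player. The output is a probability distribution over tastes for each player. We set $\gamma=\varepsilon/(3\cdot10^6)$ and make no attempt to optimize constants.

### 4.1. Description

Write $\rho_j$ and $B_j$ for $\rho_{\sigma_j}$ and $B_{\sigma_j}$. For a nonnegative vector $r=(r_x)_{x\in O}$, put $\|r\|=\sum_xr_x$ and $B_j(r)=\bigcup_xB_j(x,r_x)$. Lemma 2.1 gives $|B_j(r)|\le4w\|r\|$.

A *hit* is a ticket of player $j$ on a pair of $\Delta_j$. In Steps 1 and 2, the sets belonging to different objects are sampled separately, and each hit is credited to the object whose set was being sampled.

Steps 1–4 find a small set $T_j$ containing most of the errors that matter. Step 5 corrects them.

**Step 1: common radii.** Set $R_x=4E$ for all $x$. For $s=4E,2E,E,\dots$, as long as $s\ge4E/(\gamma^2\alpha m)$, perform the following iteration with
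$$p_s=\frac8{\gamma a}\Big(\frac{\lceil n/m\rceil}s+\frac\Lambda E\Big),\qquad h_s=\frac{\gamma\alpha ms\,p_s}2 .$$
Each player samples every $B_j(x,R_x)$ at rate $p_s$. If a player has more than $h_s$ hits in this iteration, they are all discarded. Then set
$$R_x=\frac s2+\frac{\text{number of remaining hits for }x}{\gamma ap_s}.$$

**Step 2: radii for each group.** For each $x$, each player $j$ samples every $e\in B_j(x,4E)$ at rate
$$p_j(e)=\frac8{\gamma a}\Big(\frac1{\rho_j(e)}+\frac\Lambda E\Big).$$
A hit has weight $1/(ap_j(e))$. For each set $I$ of $a$ players, let $\gamma r^I_x$ be the total weight of their hits for $x$. If $\|r^I\|>5E/\gamma$, reset $r^I$ to zero.

**Step 3: individual sets.** For $\sigma\in L$ with $\operatorname{dist}(\sigma,\sigma_j)\le2E$, put
$$N_j(\sigma)=\bigcup_xB_j\big(x,4\deg_x(\sigma,\sigma_j)\big).$$
For other $\sigma\in L$, put $N_j(\sigma)=\emptyset$. Set $T_j=B_j(R)\cup\bigcup_{\sigma\in L}N_j(\sigma)$. Run Cover with $\zeta=\gamma$, indices $(I,\sigma)$, and $C_j(I,\sigma)=B_j(r^I)\cup N_j(\sigma)$. Replace $T_j$ by $U_j$.

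**Step 4: shrinking the sets.** Skip this step if $E<m$. Otherwise, let $s_{\max}$ and $s_{\min}$ be the largest powers of two not exceeding $E/m$ and $\max(1,E/(wm))$, respectively. For $s=s_{\max},s_{\max}/2,\dots,s_{\min}$, put
$$q_s=\min(s/s_{\min},\,s_{\max}/s),\qquad\zeta_s=\gamma q_s^{-1/10},$$
run Cover with accuracy $\zeta_s$, and replace $T_j$ by $U_j$. The indices are $(\sigma,C)$ with $\sigma\in L$ and $C\in\mathcal C(\sigma,E,s)$. The set $C_j(\sigma,C)$ is $C\cup\Delta(\sigma,\sigma_j)$ if $\operatorname{dist}(\sigma,\sigma_j)\le2E$, and is empty otherwise.

**Step 5: fitting.** Player $j$ estimates $|\Delta_j\cap T_j|$ by sampling $T_j$ at rate $4\Lambda/(\gamma^2E)$. It sets $t_j=\min(E,\text{estimate}+\gamma E)$.

A *correction* is an answer that differs from $\sigma_j$. Let $G_j$ be the convex set of nonnegative weight vectors $g$ on corrections that have weight at most 1 on each pair and total weight $|g|\le t_j$. Such a vector defines a random taste: independently for each pair, apply a correction with probability equal to its weight, and otherwise keep the value of $\sigma_j$. Write $g(A)$ for the weight of a set $A$.

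Run Audit with $\zeta=\gamma$ and $k=\lfloor3/\gamma^2\rfloor+1$, set up as follows.

- The state is a vector $g_j\in G_j$, initially zero.
- The indices are $(\pi,i)$, where $i\in\{1,2\}$ and $\pi\in\mathcal H$ is within distance $E$ of some member of $L$.
- If $\operatorname{dist}(\sigma_j,\pi)\le E$, let $A^1_j(\pi)$ be the set of all corrections on pairs of $\Delta(\sigma_j,\pi)$, and let $A^2_j(\pi)$ be the set of those that agree with $\pi$. Otherwise both sets are empty.
- For $A=A_j^i(\pi)$, the claim has $t=g_j(A)$, and $F$ is the part of $A$ on pairs of $T_j$.
- An update replaces $g_j$ by the Euclidean projection of $g_j+\frac\gamma3\mathbf 1_A$ onto $G_j$.

The output is the distribution defined by the final $g_j$. Let $d_j(\pi)$ be the expected distance from $\pi$ of a taste drawn from it.

### 4.2. Analysis

**Lemma 4.1.** *The cost of Refine is $O(Q)$.*

**Proof.** *Step 1.* After iteration $s$, we have $\|R\|\le ms/2+nh_s/(\gamma ap_s)=ms$. So $\|R\|\le2ms$ before iteration $s$, and $\|R\|\le8E/(\gamma^2\alpha)$ at the end. The last bound also holds if there is no iteration. There are $O(\log m)$ iterations and $\sum s\le8E$, so the cost is at most
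$$\sum_s8wms\,p_s=O\Big(\frac{wm}a\big(\lceil n/m\rceil\log m+\Lambda\big)\Big)=O(Q).$$

*Step 2.* Group the pairs containing $x$ by the power of two just above $\rho_j(e)$. Lemma 2.1(a) gives $\sum_{e\ni x}1/\rho_j(e)=O(w\log m)$. Also $|B_j(x,4E)|\le16wE$. So the cost is $O(wm\Lambda/a)=O(Q)$.

*Step 3.* We have $|N_j(\sigma)|\le64wE$. Thus $T=O(wE/\alpha)$, $S=O(wE)$ and $\ln|\mathcal B|=O(a\Lambda)$. By (3), the cost is $O(w\Lambda/\alpha)$. The new sets have size $O(wE)$.

*Step 4.* Since $E\le2s_{\min}wm$, iteration $s$ has $S=O(swm)$. It also has $T=O(swm/\zeta_s)$. In the first iteration this follows from $wE\le2s_{\max}wm$, and in later ones from Corollary 3.2. By Lemma 2.2, $\ln|\mathcal B|=O((m+E/s^2)\Lambda)$. So the iteration costs
$$O\Big(\zeta_s^{-5}\,\frac{swm}E\Big[\frac{(m+E/s^2)\Lambda}a+\frac\Lambda\alpha\Big]\Big)=O\Big(\zeta_s^{-5}\Big(\frac{sm}E+\frac1s\Big)Q\Big).$$
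Both $sm/E$ and $1/s$ are at most $1/q_s$, so this is $O(q_s^{-1/2}Q)$. Each power of two occurs at most twice as $q_s$, so the sum is $O(Q)$.

*Step 5.* The last iteration of Step 4 has $\zeta_s=\gamma$ and leaves sets of size $O(s_{\min}wm)$. Whether or not Step 4 was skipped, we therefore have
$$T=O(wE)\quad\text{and}\quad T=O(\max(E,wm)).$$
Computing $t_j$ costs $O(w\Lambda)$. A ball of radius $E$ contains at most $(2m^2)^E$ tastes. Together with Lemma 2.2, this gives $\ln|\mathcal B|=O(\min(E,wm)\Lambda)$. With $S=E$, the bound (3) is $O(wm\Lambda/a+w\Lambda+\Lambda/\alpha)=O(Q)$. □

For the rest of this section, fix $\tau\in\mathcal H$ and a set $\Gamma$ of $a$ players such that
$$\operatorname{dist}(\sigma_j,\tau)\le E\quad\text{and}\quad\operatorname{dist}(\sigma_j,v_j)\le E\qquad\text{for all }j\in\Gamma. \tag{4}$$
Let $\sigma$ be the guess of one member of $\Gamma$. Then $\operatorname{dist}(\sigma,\sigma_j)\le2E$ for all $j\in\Gamma$. Define
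$$r^*_x=4\deg_x(\sigma,\tau),\qquad\mu_x=\frac1a\sum_{j\in\Gamma}|\Delta_j\cap B_j(x,r^*_x)|,\qquad\theta=\frac\Lambda{\gamma E}.$$
Note that $r^*_x\le4E$ and $\|r^*\|\le8E$. The next two lemmas show that few errors lie at objects whose computed radii fall short of $r^*$.

**Lemma 4.2.** *W.h.p., at the end of Step 1, $\sum_{x:R_x<r^*_x}\mu_x\le771\gamma E$.*

**Proof.** We first bound the discarded hits. Given the past, the number of hits of $j\in\Gamma$ in iteration $s$ is Poisson with mean $\nu\le2Ep_s=\kappa_sh_s$, where $\kappa_s=4E/(\gamma\alpha ms)$. We have $h_s\ge4$, $\kappa_s\le\gamma$ and $\sum_s\kappa_s\le2\gamma$.

Let $Y_{j,s}$ be the number of these hits that are discarded. Using $i!\ge(i/e)^i$ and $\lfloor h_s\rfloor\ge h_s/2$, we get
$$\mathbb E[e^{Y_{j,s}}-1]\le\sum_{i>h_s}\frac{(e\nu)^i}{i!}\le e\nu\sum_{i\ge\lfloor h_s\rfloor}\Big(\frac{e^2\nu}i\Big)^i\le e\nu\sum_{i\ge1}(15\kappa_s)^i\le90\nu\kappa_s .$$
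Since $\theta/(ap_s)\le1$, convexity gives $\mathbb E\exp(\theta Y_{j,s}/(ap_s))\le\exp(180\theta E\kappa_s/a)$. Put
$$Z=\sum_s\sum_{j\in\Gamma}\frac{Y_{j,s}}{ap_s}.$$
Multiplying the conditional bounds gives $\mathbb Ee^{\theta Z}\le e^{360\theta\gamma E}$. So w.h.p. $Z\le361\gamma E$.

Next consider an iteration $s$ and an object $x$ with $s<2r^*_x$. If $R_x\ge r^*_x$ at the start of the iteration, count the hits for $x$ that the players $j\in\Gamma$ obtain in $B_j(x,r^*_x)$, including discarded ones. Let $X_{s,x}$ be this count divided by $ap_s$. It is an $ap_s$-estimate of $\mu_x$, and $ap_s\ge8(1/(\gamma s)+\theta)$.

Apply Lemma 2.4 with $\omega_{s,x}=\gamma s$, using the trivial estimate of 0 when $R_x<r^*_x$. Since $\sum\omega_{s,x}\le4\gamma\|r^*\|\le32\gamma E$, w.h.p. the quantities $\max(0,\mu_x-2X_{s,x})$ sum to at most $33\gamma E$.

For each $x$ that ends with $R_x<r^*_x$, take the first iteration $s$ after which this inequality holds. The update rule gives $s<2r^*_x$, so $X_{s,x}$ is defined. It also shows that the remaining hits contribute less than $\gamma r^*_x$ to $X_{s,x}$. The chosen estimates therefore sum to at most $\gamma\|r^*\|+Z\le369\gamma E$. So the corresponding $\mu_x$ sum to at most $(2\cdot369+33)\gamma E$. □

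**Lemma 4.3.** *W.h.p., $\sum_{x:r^\Gamma_x<r^*_x}\mu_x\le25\gamma E$.*

**Proof.** Let $V$ be the total weight of the hits of $\Gamma$ in Step 2. Its mean is at most $2E$, and each hit weighs at most $E/\Lambda$. Hence $\mathbb Ee^{\Lambda V/E}\le e^{2(e-1)\Lambda}\le e^{4\Lambda}$. So w.h.p. $V\le5E$, and $r^\Gamma$ is not reset.

For $r^*_x>0$, let $X_x$ be the weight of the hits for $x$ that the players $j\in\Gamma$ obtain in $B_j(x,r^*_x)$. It is an $8(1/(\gamma r^*_x)+\theta)$-estimate of $\mu_x$. By Lemma 2.4, w.h.p. $\sum_x\max(0,\mu_x-2X_x)\le9\gamma E$. If $r^\Gamma_x<r^*_x$, then $X_x<\gamma r^*_x$. So the sum in the statement is at most $9\gamma E+2\gamma\|r^*\|\le25\gamma E$. □

Define $\operatorname{loss}_j=|(\Delta_j\cap\Delta(\sigma_j,\tau))\setminus T_j|$.

**Lemma 4.4.** *W.h.p., at the start of Step 5, $\frac1a\sum_{j\in\Gamma}\operatorname{loss}_j\le1013\gamma E$.*

**Proof.** Let $j\in\Gamma$ and $e=\{x,y\}\in\Delta(\sigma_j,\tau)$. By Lemma 2.1(b),
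$$\rho_j(e)\le\deg_x(\sigma,\tau)+\deg_y(\sigma,\tau)+\deg_x(\sigma,\sigma_j)+\deg_y(\sigma,\sigma_j).$$
This is at most four times the largest term, so $e\in B_j(r^*)\cup N_j(\sigma)$.

When Cover is called in Step 3, both $T_j$ and $C_j(\Gamma,\sigma)$ contain $N_j(\sigma)$. Both also contain $B_j(x,r^*_x)$, unless $R_x<r^*_x$ or $r^\Gamma_x<r^*_x$. By Lemmas 4.2 and 4.3, and Corollary 3.2 for the index $(\Gamma,\sigma)$, the average loss after Step 3 is at most $(771+25+7)\gamma E$.

In iteration $s$ of Step 4, Lemma 2.2 provides a set $C\supseteq\Delta(\sigma,\tau)$. Then $C_j(\sigma,C)\supseteq\Delta(\sigma_j,\tau)$ for all $j\in\Gamma$. By Corollary 3.2, the average loss grows by at most $7\zeta_sE$. Finally, $\sum_s\zeta_s\le2\gamma/(1-2^{-1/10})\le30\gamma$, so Step 4 adds at most $210\gamma E$. □

**Theorem 4.5.** *Refine has cost $O(Q)$. If $\tau$ and $\Gamma$ satisfy (4), then w.h.p. at least $a/2$ players $j\in\Gamma$ have*
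$$d_j(\tau)\le\operatorname{dist}(v_j,\tau)+\varepsilon E/300 .$$

**Proof.** The cost is given by Lemma 4.1. Fix $j\in\Gamma$. Let $y$ be the indicator vector of the corrections that turn $\sigma_j$ into $v_j$, and let $z$ be its restriction to $T_j$. By (2), w.h.p. $|z|\le t_j\le|z|+2\gamma E$. In particular, $z\in G_j$.

The excess of the claim associated with a set $A$ is $z(A)-g_j(A)$. By Lemma 3.1, it is more than $\gamma E$ at each update. We have $|A|\le3E$, and projection onto $G_j$ does not increase the distance to $z$. So each update decreases $\|g_j-z\|_2^2$ by at least
$$2\cdot\frac\gamma3\cdot\gamma E-\frac{\gamma^2}9\cdot3E=\frac{\gamma^2E}3 .$$
The initial value is at most $E$, so $j$ stays active.

Write $A^i=A^i_j(\tau)$. Summing the probability of disagreement over all pairs gives
$$\begin{aligned}d_j(\tau)&=\operatorname{dist}(\sigma_j,\tau)+|g_j|-g_j(A^1)-g_j(A^2),\\ \operatorname{dist}(v_j,\tau)&=\operatorname{dist}(\sigma_j,\tau)+|y|-y(A^1)-y(A^2).\end{aligned}$$
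Here $|g_j|\le|y|+2\gamma E$ and $y(A^i)\le z(A^i)+\operatorname{loss}_j$.

By Lemma 3.1, all but $6\gamma a\le a/4$ members of $\Gamma$ have $z(A^i)-g_j(A^i)<4\gamma E$ for both $i$. By Lemma 4.4, all but $a/4$ have $\operatorname{loss}_j\le4052\gamma E$. For a player with both properties,
$$d_j(\tau)-\operatorname{dist}(v_j,\tau)\le(2+8+8104)\gamma E\le\varepsilon E/300 .\qquad\square$$

## 5. Approximate partial order: algorithm $\mathcal{DPW}$

### 5.1. Description

We run Refine at every scale. After each call we extract a short list of popular tastes, from which the players choose their next guesses. Since $D$ is unknown, the final choice is made among samples from all scales.

Choices use a procedure $\operatorname{Select}(L,\xi,\varphi)$, described in Appendix A. It makes $O(|L|\xi^{-2}\log(1/\varphi))$ probes. With probability at least $1-\varphi$, it returns a member of $L$ whose distance from the player's taste is at most $1+\xi$ times the minimum over $L$.

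> **Algorithm 5.1** $\mathcal{DPW}(\alpha,w)$.
>
> 1. Fix any $\sigma_0\in\mathcal H$. Set $L=\{\sigma_0\}$, and give every player the guess $\sigma_0$.
> 2. For $E=2^{\lceil2\log_2m\rceil},\dots,4,2,1$:
>    - Run Refine and record the resulting distributions.
>    - Call $\pi\in\mathcal H$ *supported* if $d_j(\pi)\le E/10$ for at least $a/2$ players.
>    - Let $L$ be a maximal set of supported tastes with pairwise distances above $E/5$. If no taste is supported, let $L=\{\sigma_0\}$.
>    - Each player sets $\sigma_j=\operatorname{Select}(L,1,e^{-\Lambda})$.
> 3. Each player repeats the following $\lceil2\Lambda\rceil$ times.
>    - Form a pool with $\lceil20/(\varepsilon\alpha)\rceil$ independent tastes for each scale. Each is drawn from the distribution recorded at that scale for a uniformly random player.
>    - Add $\operatorname{Select}(\text{pool},\varepsilon/4,1/10)$ to a list of finalists.
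> 4. Each player outputs $\operatorname{Select}(\text{finalists},\varepsilon/4,e^{-\Lambda})$.

### 5.2. Analysis

**Lemma 5.1.** *The list $L$ always has at most $2/\alpha$ members. Let $\tau\in\mathcal H$ be $(\alpha,D)$-popular, and let $E^*$ be the first scale with $E^*<30D$ or $E^*=1$. W.h.p., at scale $E^*$, at least $a/2$ players have $d_j(\tau)\le D+\varepsilon E^*/300$.*

**Proof.** Since $\operatorname{dist}(\pi,\pi')\le d_j(\pi)+d_j(\pi')$, no player supports two members of $L$. So $|L|\le2n/a=2/\alpha$.

Fix a set $\Gamma$ of $a$ players within distance $D$ of $\tau$. Condition (4) holds at the first scale, because $E\ge m^2$ there. Suppose it holds at a scale $E>E^*$, so that $D\le E/30$. By Theorem 4.5, w.h.p. $\tau$ is supported. By maximality, the new list has a member within distance $E/5$ of $\tau$. So w.h.p. the new guess of each $j\in\Gamma$ satisfies
$$\operatorname{dist}(\sigma_j,v_j)\le2(E/5+D)\le E/2,\qquad\operatorname{dist}(\sigma_j,\tau)\le2E/5+3D\le E/2 .$$
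This is (4) at the next scale. By induction (4) holds at $E^*$, and we apply Theorem 4.5 once more. □

We now state the main result.

**Theorem 5.2.** *For fixed $\varepsilon\in(0,1]$, Algorithm $\mathcal{DPW}$ can be run with probe complexity*
$$O\Big(\frac w\alpha\Big\lceil\frac mn\Big\rceil\log^2(m+n)\Big).$$
*For every instance and every $(\alpha,D)$-popular $\tau\in\mathcal H$, w.h.p. each player $j$ outputs a taste with at most $(1+\varepsilon)(D+\operatorname{dist}(v_j,\tau))$ errors. In particular, w.h.p. every player $j$ whose taste is transitive of width at most $w$ makes at most $(1+\varepsilon)D_j$ errors.*

**Corollary 5.3.** *Let $m=O(n)$. Without knowledge of $D$, w.h.p. all players with $(\alpha,D)$-popular total orders can reconstruct them with at most $(1+\varepsilon)D$ errors, using $O(\frac1\alpha\log^2n)$ probes each. For tastes with at most $k$ totally ordered categories, $O(\frac k\alpha\log^2n)$ probes suffice, even if no two players have the same categories.*

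**Proof of Theorem 5.2.** There are $O(\log m)$ scales. Each costs $O(Q)$ for Refine and $O(\Lambda/\alpha)$ for Select. Line 3 costs $O(\Lambda\log m/\alpha)$, and line 4 costs $O(\Lambda^2)$. So the cost of a player is always at most some $q=O(Q\Lambda)$.

Let $X$ be the number of the player's tickets and ordinary probes. Multiplying conditional moment generating functions gives $\mathbb Ee^X\le e^{(e-1)q}$, so w.h.p. $X\le2q+\Lambda$. We stop the algorithm if any player would exceed this number. The probe bound then holds in every execution.

Call a taste *good* if it is within distance $(1+\varepsilon/4)D$ of $\tau$. Consider one of the players given by Lemma 5.1. If $D\ge1$, then $E^*\le30D$, so $d_j(\tau)\le(1+\varepsilon/10)D$. By Markov's inequality, a draw from its distribution is good with probability at least
$$1-\frac{1+\varepsilon/10}{1+\varepsilon/4}\ge\frac\varepsilon{10}.$$
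If $D=0$, then $E^*=1$, and a draw equals $\tau$ with probability at least $1-\varepsilon/300\ge\varepsilon/10$.

Each pool entry from scale $E^*$ is therefore good with probability at least $\varepsilon\alpha/20$. With probability at least $(1-1/e)\cdot\frac9{10}>\frac12$, a pool contains a good taste and its call to Select succeeds. Given the recorded distributions, the repetitions are independent, so w.h.p. this happens at least once for each player. W.h.p. the last call to Select also succeeds. The number of errors of player $j$ is then at most
$$(1+\varepsilon/4)^2\big(\operatorname{dist}(v_j,\tau)+(1+\varepsilon/4)D\big)\le(1+\varepsilon)\big(\operatorname{dist}(v_j,\tau)+D\big).$$
For the last statement, take $\tau=v_j$ and $D=D_j$, and use a union bound over the players. □

The output need not be transitive. A player with $v_j\in\mathcal H$ can replace it by a nearest member of $\mathcal H$. This takes no probes and at most doubles the error.

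The case $n=\alpha=1$ gives a robust form of poset sorting. If a table of comparisons is within distance $D$ of some partial order of width $w$, then $O(wm\log^2m)$ queries recover it w.h.p. up to $O(D)$ errors, with a constant independent of $w$.

## 6. Conclusions and open problems

The cost of reconstructing a popular transitive taste is governed by its width and its popularity, and does not grow with $D$. For $m=n$, $\alpha\le1/2$ and $w/\alpha\le n^{1-\Omega(1)}$, it is $\Theta(\frac w\alpha\log^2n)$ when $D$ is unknown and the other tastes are arbitrary.

Two questions remain. First, if $D$ is known or all tastes lie in $\mathcal H$, our bounds differ by a factor of $\log n$, and we do not know the right answer for general $w$. Second, Audit and the construction of $L$ search exponentially large families. It is open whether a polynomial-time algorithm can keep both the linear dependence on $w$ and an error factor independent of $w$.

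## Appendix A. The selection procedure

Select is a knockout tournament whose precision increases from round to round, following [11]. Let $v$ be the player's taste, $0<\xi\le1$ and $0<\varphi\le1/2$. In round $i$, pair up the surviving candidates, with one bye if needed, and put $\xi_i=\xi/(10i^2)$.

A match between equal tastes needs no probes. For a match between $u\ne u'$, probe $O(\xi_i^{-2}\log(2^i/\varphi))$ independent uniform pairs of $\Delta(u,u')$. Score $+1$ for agreement with $u$, $-1$ for agreement with $u'$, and 0 otherwise. The taste $u$ wins if the average score is nonnegative. The expected score is
$$\frac{\operatorname{dist}(u',v)-\operatorname{dist}(u,v)}{\operatorname{dist}(u,u')}.$$
By Hoeffding's inequality, the average is within $\xi_i$ of this value with probability at least $1-\varphi2^{-i}$. Since $\operatorname{dist}(u,u')\le\operatorname{dist}(u,v)+\operatorname{dist}(u',v)$, the winner's distance from $v$ is then at most $\frac{1+\xi_i}{1-\xi_i}\le e^{3\xi_i}$ times the smaller of the two distances.

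Apply this in each round to the match of a best surviving candidate. With probability at least $1-\varphi$, the overall factor is at most $e^{3\sum_i\xi_i}\le e^{\xi/2}\le1+\xi$. Round $i$ has $O(|L|/2^i)$ matches, so the number of probes is $O(|L|\xi^{-2}\log(1/\varphi))$.
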